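# Minimax Generalization of Tree-Structured Two-stage Recommenders: The Exact Price of Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based retrievers decode by beam search, and are trained and analyzed through the margin by which the target survives pruning. This paper determines what that margin guarantees. Consider $N$ items, $B$ branches, beam width $K$, and linear scores of dimension $d$ with margin $\gamma$. In the main range of sample sizes $m$, the number of candidates that the best learner must pass to the ranker is, up to logarithmic factors,
$$\frac Nm\; d^{\theta}\,(1/\gamma^2)^{1-\theta},\qquad \theta=\min\Big\{1,\ \log_B\tfrac{K-1+\sqrt{(K-1)^2+4}}{2}\Big\}.$$
We prove this for $B<K$ and for $B\ge 2K-1$, and bound the exponent on both sides in between. For kernels and wide networks with $B\ge2K-1$, we compute the limiting minimax recall and two-stage accuracy exactly. At $K=2$ they are governed by the Fibonacci numbers. When $K>B$, every dimension-free learner must return a constant fraction of the catalogue. In particular, the published dimension-free bound for beam search retrievers is false, and no change of algorithm restores it.

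## 1 Introduction

A large recommender system usually serves a request in two stages: a retriever selects a short list of items, and a ranker chooses among them [8]. In tree-based and generative retrievers [21, 16], the items are the leaves of a tree and the list is produced by beam search. The target is retrieved exactly when its ancestors survive every pruning step. The margin of this survival is therefore a natural training objective [17, 7].

Zhang, Liu, Lian and Chen [19] used such a margin to study the learnability of these systems. For norm-bounded scores they stated a generalization bound of order $BN/\sqrt{(B^2-1)m}$, independent of the dimension and the beam width, and concluded that more branches improve generalization. However, $B/\sqrt{B^2-1}$ varies by less than 16% over all trees, and no lower bound was given. This leaves open how much data a beam search retriever needs, and how the answer depends on the tree and the beam.

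We answer these questions in the minimax sense. The margin protects the target, but it says nothing about near-ties among the other nodes of the beam. An arbitrarily small change of scores can replace one of those nodes, and its descendants can later push the target out by a wide margin. The losing paths thus carry information that norm bounds do not control. We measure this information exactly.

The main contributions are as follows:

- We determine the trade-off between sample size and list size for linear retrievers, up to logarithmic factors, for all $B$ outside $K\le B\le 2K-2$ (Theorem 4.4). The lower bound covers all learners, including those that use no tree. The number of branches enters through an exponent.
- We find the exact list size at which dimension-free learning becomes possible when $B\ge 2K-1$ (Theorem 4.5). An explicit decoder attains it. The same threshold holds for softmax generative retrievers with large vocabularies (Theorem 4.6).
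- We compute the limiting minimax accuracy of the whole two-stage system (Theorem 4.7). It is exponentially small in the depth for $K\ge2$, even with no distribution shift between the stages.

Section 2 reviews related work, Section 3 sets up the problem, Section 4 states the results, and Section 5 concludes. The constructions and all proofs are in the appendix.

## 2 Related Work

### 2.1 Two-stage Recommender Systems

TDM [21] combines a tree index with learned node scores. Generative retrievers [16] score a node by the probability of the corresponding identifier prefix. Zhuo et al. [22] study Bayes optimality under beam search, and Hron et al. [11] study the interaction between the stages. Wiseman and Rush [17] train against the boundary of the beam.

The margin used here is the negative of the bottleneck gap optimized by Chen et al. [7]. They also record that a surviving node must be among the $K$ best of its siblings. That observation alone suggests lists of size $K^H$ at depth $H$, and our decoder refines it.

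### 2.2 Theoretical Work

The closest work is [19], which builds on the analysis of greedy hierarchical classifiers by Babbar et al. [3]. Liu et al. [14] analyze layer-wise softmax training and also argue for more branches.

Margins for search-based perceptrons were introduced in [9] and developed in [18, 12]. In particular, Xu, Fern and Yoon [18] refute an earlier convergence claim and propose other margins that imply convergence. Negrinho et al. [15] prove regret guarantees for imitation learning of beam search. These guarantees concern particular algorithms or surrogate losses, whereas our lower bounds are information-theoretic. Recent sharp results on autoregressive learning [10, 13] concern decoding along a single path.

Our formulation combines list learning [5, 6] with the view of a margin as a promise on the data [2]. The upper bounds use the double-sample argument of Bartlett [4] and the covering estimates of [1, 20]. The lower bounds end with the usual argument about unseen points. To our knowledge, the decoder, the constructions of Appendix A and the resulting rates are new.

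## 3 Preliminaries

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$. The tree is complete, with $B\ge2$ branches, depth $H\ge1$ and $N=B^H$ leaves, which are the items. A node at level $\ell$ is a word of length $\ell$ over $B$ letters, and $v_{\le \ell}$ is the prefix of $v$ of length $\ell$. The set of non-root nodes is $V$. For a beam width $K\ge1$, define
$$\Phi_0=\Phi_1=1,\qquad \Phi_h=(K-1)\Phi_{h-1}+\Phi_{h-2},\qquad \Lambda_h=K\Phi_{h-1}.$$
Let $\lambda$ be the positive root of $\lambda^2=(K-1)\lambda+1$. By induction, $\lambda^{h-1}\le\Phi_h\le\lambda^h$. Put
$$\theta=\log_B\min(\lambda,B).$$
We make the usual measurability assumptions for uniform convergence arguments.

### 3.2 Background

#### 3.2.1 Tree Structure Retriever Model

Given scores $s\in\mathbb R^V$, beam search starts from $S_0(s)=\{\text{root}\}$. The *candidates* at level $\ell$ are the children of $S_{\ell-1}(s)$. The beam $S_\ell(s)$ consists of the $K$ best candidates, or all of them if there are fewer. Ties are broken by a fixed order. The remaining candidates are *pruned*.

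For $\gamma>0$, let $R_\gamma(s)$ be the set of leaves $y$ such that, at every level $\ell$,
$$y_{\le\ell}\in S_\ell(s)\quad\text{and}\quad s(y_{\le \ell})\ge s(u)+\gamma\ \text{ for every candidate } u \text{ pruned at level }\ell .$$
A retriever $f$ assigns to each user $x$ the score vector $f(x)=(f(x,v))_{v\in V}$. A distribution of pairs $(x,y)$ is *$\gamma$-separable* by a class $\mathcal F$ if some $f\in\mathcal F$ satisfies $y\in R_\gamma(f(x))$ almost surely.

#### 3.2.2 Ranker Model

A ranker $f'$ scores the items of $S_H(f(x))$ and returns the best one. A distribution is *two-stage $\gamma$-separable* if some retriever $f$ and ranker $f'$ from the given classes satisfy two conditions almost surely. First, $y\in R_\gamma(f(x))$. Second, $f'(x,y)\ge f'(x,u)+\gamma$ for all other $u\in S_H(f(x))$.

#### 3.2.3 Generalization Error

A learner with list size $L$ receives $m$ independent examples and a new user, and returns at most $L$ items. It may be randomized and is otherwise unrestricted. The *minimax recall* is
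$$\mathrm{Rec}_m(L)=\sup_{\text{learners}}\ \inf_{\gamma\text{-separable }\mathcal D}\ \Pr\big[\,y\text{ is in the list returned for }x\,\big].$$
The probability is over the sample, the new pair $(x,y)\sim\mathcal D$ and the learner. Let $L^*(m)$ be the least $L$ with $\mathrm{Rec}_m(L)\ge 1/2$. This is the number of items that the ranker must be prepared to score.

## 4 Theory Results

We first explain why a new analysis is needed. Let $\mathcal F_{\rm lin}$ consist of the scores $f(x,v)=\langle w_v,x\rangle$ with $\|w_v\|\le1$, for users in the unit ball of $\mathbb R^d$. In [19], the margin $g_f(x,y)$ is the minimum, over the ancestors of $y$, of the ancestor's score minus the $K$-th largest candidate score on its level. Theorem 4.5 of [19] asserts that these functions have empirical Rademacher complexity at most $4BN/\sqrt{(B^2-1)m}$.

**Proposition 4.1.** *Let $B=H=3$, $K=2$, $m\ge2$ and $d=m+1$. On a suitable sample of size $m$, the empirical Rademacher complexity of $\{g_f:f\in\mathcal F_{\rm lin}\}$ is at least $(1-m^{-1/2})/\sqrt2$.*

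The asserted bound therefore fails for large $m$. Its proof groups the examples by the pair of nodes that attains the margin, and then treats the groups as fixed, although they depend on $f$. The proofs for neural scores in [19] use the same step.

### 4.1 Retriever

Approximate scores do not determine the beam, but they do restrict the target. The following *hedged search* lists the possibilities.

Fix $s$ and $\gamma$. For a set $G$ of nodes on one level, let $c_1,c_2,\dots$ be the children of $G$ in non-increasing order of $s$. The procedure $\mathrm{Full}(G,h)$ is meant for the case where $G$ is the whole beam, and $\mathrm{Part}(G,h)$ for the case where $G$ is only known to be part of it. For $h=1$, both return the first $K$ children, or all of them if there are fewer. For $h\ge2$,
$$\mathrm{Full}(G,h)=\mathrm{Part}\big(\{c_i: s(c_i)>s(c_{K+1})+\gamma/2\},\,h-1\big),$$
$$\mathrm{Part}(G,h)=\bigcup_{j<K}\mathrm{Part}(\{c_j\},h-1)\ \cup\ \mathrm{Full}(\{c_1,\dots,c_K\},h-1).$$
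In the first line, $s(c_{K+1})=-\infty$ if $c_{K+1}$ does not exist. In the second, calls that mention a nonexistent node are omitted.

For $0\le a\le a'\le H$, let $\mathrm{Hedge}_{a,a'}(s)$ be the set of leaves at or below $\mathrm{Full}(S_a(s),a'-a)$, where $\mathrm{Full}(G,0)=G$. This decoder runs beam search down to level $a$, hedges down to level $a'$, and then keeps everything.

**Proposition 4.2.** *If $S_a(s')=S_a(s)$ and $|s'-s|\le\gamma/5$ on levels $a+1,\dots,a'$, then $R_\gamma(s')\subseteq \mathrm{Hedge}_{a,a'}(s)$. Moreover,*
$$|\mathrm{Hedge}_{0,H}(s)|\le\Lambda_H,\qquad |\mathrm{Hedge}_{a,a'}(s)|\le K\,B^{\theta(a'-a)}B^{H-a'}.$$

Write $s\sim s'$ if $S_a(s)=S_a(s')$ and $|s-s'|\le\gamma/10$ on levels $a+1,\dots,a'$. Let $\mathcal N_{a,a'}(n)$ be the least number with the following property. For any $n$ users, $\mathcal F$ can be partitioned into at most that many cells so that $f(x)\sim \tilde f(x)$ at all these users whenever $f$ and $\tilde f$ share a cell.

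**Theorem 4.3.** *For every distribution, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\Pr\big[y\notin \mathrm{Hedge}_{a,a'}(f(x))\big]\le\frac1m\sum_{i=1}^m\mathbb I\big[y_i\notin R_\gamma(f(x_i))\big]+\sqrt{\frac{8\ln(2\,\mathcal N_{a,a'}(2m)/\delta)}{m}} .$$
*For $\mathcal F_{\rm lin}$ there is an absolute constant $C_0$ such that*
$$\ln\mathcal N_{a,a'}(2m)\le C_0\big(\mathbb I[a>0]\,B^ad+\mathbb I[a'>a]\,B^{a'}\gamma^{-2}\big)\ln(mN).\tag{1}$$

#### 4.1.1 Effect of Model Architectures

We now show that hedged search is optimal for three kinds of scores.

**Linear Model.** Let $n_1$ and $n_2$ be the numbers $m/d$ and $m/\min(d,\gamma^{-2})$, each clipped to the interval $[1,N]$. Roughly, $n_1$ nodes can be learned exactly and $n_2$ nodes can be learned to accuracy $\gamma$. Put
$$\Psi(t)=(N/n_1)^{t}\,(N/n_2)^{1-t}.$$

**Theorem 4.4.** *Consider $\mathcal F_{\rm lin}$, and suppose that $B<K$ or $B\ge2K-1$. There is $C=C(B,K)$ such that for all $H\ge1$, $m\ge2$, $d\ge CH$ and $0<\gamma\le 1/(CH)$,*
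$$\frac{\Psi(\theta)}{CH}\ \le\ L^*(m)\ \le\ C\ln(mN)\,\Psi(\theta).$$
*If $K\le B\le 2K-2$, the same holds with $\log_B(K-1)$ in place of $\theta$ in the lower bound.*

For $K\ge2$ we have $K-1<\lambda<K-1+\frac1{K-1}$, so the remaining gap is small for wide beams.

**Kernels and Wide Networks.** Call a class $\mathcal G$ of $[-1,1]$-valued functions *overparameterized* if it satisfies three conditions:

1. Its fat-shattering dimension is finite at every positive scale.
2. Its pseudo-dimension is infinite.
3. It contains $c+\eta g$ for all $g\in\mathcal G$, $c\in[0,\frac12]$ and $\eta\in[0,\frac14]$.

One example is the unit ball of linear functions on $\ell_2$, for users of norm at most 1 whose first coordinate is $1/\sqrt2$. Another consists of norm-bounded two-layer networks of unrestricted width, namely the convex hull of the functions $\pm\mathrm{ReLU}(\langle w,x\rangle+b)$ with $\|w\|+|b|\le1$, on a Euclidean unit ball.

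**Theorem 4.5.** *Let $\mathcal G$ be overparameterized, let $\mathcal F=\{f: f(\cdot,v)\in\mathcal G\text{ for all }v\}$, and let $0<\gamma\le 1/(8K^2)$.*

*(a) If $B\ge2K-1$, then $\mathrm{Rec}_m(L)\le L/\Lambda_H$ for every $m$, and*
$$\lim_{m\to\infty}\mathrm{Rec}_m(L)=\min\{1,\ L/\Lambda_H\}.$$

*(b) If $B<K$, then $\mathrm{Rec}_m(L)\le B^3K\,L/N$ for every $m$.*

**Softmax Model.** A generative retriever assigns to each node $v$ a conditional probability proportional to $\exp\langle w_v,x\rangle$ among its siblings. The score of $v$ is the sum of the log-probabilities along its path. This normalization does not remove the obstruction.

**Theorem 4.6.** *Consider the softmax model with $\|w_v\|\le5$ and users in the unit ball of $\ell_2$. If $B\ge64K$ and $0<\gamma\le1/(8K^2)$, the conclusions of Theorem 4.5(a) hold.*

#### 4.1.2 Insights from Generalization Bound

Suppose $\gamma^{-2}\le d\le m\le N/\gamma^2$. Then Theorem 4.4 reads, up to logarithmic factors,
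$$m\cdot L^*(m)\ \asymp\ N\cdot d_{\rm eff},\qquad d_{\rm eff}=d^{\theta}\,(\gamma^{-2})^{1-\theta}.$$
The tree and the beam decide how much of the dimension the margin removes:

| Regime | $\theta$ | $d_{\rm eff}$ | List size for dimension-free learning |
|---|---|---|---|
| $K=1$ | $0$ | $\gamma^{-2}$ | $1$ |
| $K\ge2$, $B\ge2K-1$ | $\log_B\lambda$ | $d^\theta\gamma^{-2(1-\theta)}$ | exactly $\Lambda_H=\Theta(N^\theta)$ |
| $K>B$ | $1$ | $d$ | $\Theta(N)$ |

This gives a quantitative form to the claim of [19] that branches help. Once $B\ge2K-1$, increasing $B$ lowers the exponent of the catalogue size. While $B<K$, it leaves the rate unchanged. Constants here depend on $B$ and $K$, so the comparison is for large $N$.

The step from greedy search to a beam of width two is already costly. With $K=1$, order $N/\gamma^2$ examples suffice, up to logarithms. With $K=2$ and $B\ge3$, lists of size two require order $Nd$ examples, up to logarithms. The shortest lists that avoid dependence on $d$ have sizes $2,2,4,6,10,16,\dots$ at depths $1,2,3,4,5,6,\dots$.

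### 4.2 Ranker

It is argued in [19] that the ranker should be trained on the *harmonized* distribution, which conditions on successful retrieval. On two-stage separable data the true retriever never misses, so harmonizing with respect to it changes nothing. One might hope that a ranker with a margin then makes the final recommendation learnable. It does not.

Let $\mathrm{Acc}_m$ be the minimax recall for $L=1$ over two-stage $\gamma$-separable distributions, where all node scores and ranker scores belong to $\mathcal G$.

**Theorem 4.7.** *Let $\mathcal G$ be overparameterized and $0<\gamma\le1/(8K^2)$. If $B\ge2K-1$, then $\mathrm{Acc}_m\le1/\Phi_H$ for every $m$, and*
$$\lim_{m\to\infty}\mathrm{Acc}_m=1/\Phi_H .$$
*If $B<K$, then $\mathrm{Acc}_m\le B^3K/N$ for every $m$. Both upper bounds hold even when the learner is given the true ranker.*

## 5 Conclusion

A pruning margin removes only part of the dimension from the sample complexity of beam search. The remaining part is measured by $\theta$, and hedged search attains the resulting rates.

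The results are worst-case statements about a fixed complete tree, and the hard distribution may depend on the sample size. The learners minimize an empirical margin loss, which we do not claim can be done efficiently. The exact exponent for $K\le B\le2K-2$ remains open.

## A Effect of Ties

The lower bounds rest on a single score vector under which many different leaves survive with a margin, depending on how ties among other nodes are broken.

A *pattern* of depth $h$ consists of:

- scores $\sigma(v)\in\{0,\dots,2K^2\}$ on levels $1,\dots,h$;
- priorities $\pi(v)\in\{0,\dots,K\}$ on level $h$;
- a set $T$ of *targets* on level $h$;
- for each $y\in T$, a *run* $S^y_0=\{\text{root}\},S^y_1,\dots,S^y_h$.

In a run, $S^y_\ell$ keeps $K$ of the children of $S^y_{\ell-1}$, or all of them if there are fewer. We require:

- **(P1)** On each level, no pruned candidate has a larger $\sigma$ than a kept one.
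- **(P2)** On each level $\ell$, the node $y_{\le\ell}$ is kept and has a strictly larger $\sigma$ than every pruned candidate.
- **(P3)** $\pi(y)>\pi(u)$ for all other $u\in S^y_h$.

Let $\beta_y$ be the indicator of $\bigcup_{\ell\ge1}S^y_\ell$. For every $\eta>0$, beam search on $\sigma+\eta\beta_y$ follows the run of $y$, and $y$ survives with margin at least 1.

A pattern is *$W$-local* if, on each level, $\sigma$ depends on at most $W$ fixed positions of the word, and so does $\pi$. The pattern of depth 0 has $T=\{\text{root}\}$ and $\pi=0$.

Both constructions use the heights
$$\chi(p,j)=2(Kp-j)+2,\qquad p,j\in[K].$$
These are even numbers in $[2,2K^2]$. They decrease in $j$, and $\chi(p',j')<\chi(p,j)$ whenever $p'<p$.

**Lemma A.1.** *If $B\ge2K-1$, there is a 3-local pattern of depth $h$ with $|T|=\Phi_h$. In it, every kept node has $\sigma>0$, and every node has at most $2K-1$ children with $\sigma>0$.*

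*Proof.* For $K=1$, take $T=\{1^h\}$, $\pi=0$ and $\sigma(v)=\mathbb I[v\text{ ends in }1]$. Now let $K\ge2$.

*Scores.* Use $K$ *plain* letters $1,\dots,K$ and $K-1$ *marked* letters $1^*,\dots,(K-1)^*$. A node ending in any other letter has score 0. Pad every word on the left with the two letters $1,K$. A node whose last two letters are $g,p$ is called

- *main* if both are plain and either $g<K$ or $p=1$;
- a *guide* if $p$ is marked;
- *blank* otherwise.

The root is thus a main node ending in $K$. The scores of children are as follows.

| Parent, with last letters $g,p$ | Scores of its plain and marked children |
|---|---|
| main, $p<K$ | $\chi(p,j)$ for the plain child $j$; 0 for marked children |
| main, $p=K$ | $\chi(K,1)$ for child 1; $\chi(K,1)-1$ for the others |
| guide, $p=j^*$ | $\chi(i,j)-1$ for all, where $g=i^*$, or $i=1$ if $g$ is not marked |
| blank | 0 |

Let $\pi(v)$ be the last letter of $v$ if $v$ is main, and 0 otherwise. The pattern is 3-local.

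*Targets.* Let $T$ consist of the words in $[K]^h$ that begin with 1 and in which every non-final $K$ is followed by 1. For $h\ge2$, each second letter $j<K$ accounts for as many words as there are of length $h-1$. The second letter $K$ accounts for as many as there are of length $h-2$. Hence $|T|=\Phi_h$.

*Runs.* Fix $y\in T$ and put $y_0=K$. We construct $S^y_\ell$ so that it consists of the main nodes $y_{\le \ell-1}j$ with $j\le y_\ell$, together with $K-y_\ell$ extra nodes. If there are extra nodes, $\ell<h$ and $y_{\ell+1}<K$, then one of them is a guide ending in $y_{\ell+1}^*$. All other extra nodes are blank.

Suppose the earlier levels have been constructed, and put $p=y_{\ell-1}$ and $j=y_\ell$. The main nodes of $S^y_{\ell-1}$ other than $y_{\le\ell-1}$ end in letters below $p$. Their children, like the children of blanks, score at most $\chi(p,K)-2$. There are three cases.

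1. *$p=K$.* Then $j=1$ and the previous beam has no guide. The node $y_{\le\ell}$ is the unique best candidate. It is followed by a tie among $K-1$ blanks and one guide of each kind. Choose the extra nodes from this tie.
2. *$p<K$ and $j=K$.* The previous beam has no guide. The $K$ plain children of $y_{\le\ell-1}$ strictly beat all other candidates and fill the beam.
3. *$p<K$ and $j<K$.* The previous beam has exactly one guide, ending in $j^*$. If that guide was chosen in case 3, its parent ends in $p^*$. If it was chosen in case 1, its parent ends in $K$ and $p=1$. Either way, its plain and marked children score $\chi(p,j)-1$. The candidates above this value are exactly $y_{\le\ell-1}1,\dots,y_{\le\ell-1}j$. The tied children comprise $K$ blanks and one guide of each kind. Choose the extra nodes among them.

Each case gives (P1) and (P2). The description of $S^y_h$ gives (P3). The last two assertions of the lemma are immediate from the construction. ∎

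When $B$ is small, one node has too few children to fill the beam. We then let the losing paths spell out the target several levels in advance.

**Lemma A.2.** *Let $K\ge2$, $q=\min(B,K-1)$ and $\tau=\lceil\log_BK\rceil$. There is a $(\tau+6)$-local pattern of depth $h$ with $|T|\ge q^{h-\tau-2}$.*

*Proof.* Use the alphabet $[B]$. For a word $v$, put $\bar v_i=v_i$ for $i\ge2$ and $\bar v_i=1$ for $i\le1$.

*Scores.* A node $v$ at level $\ell$ is *main* if its first $\min(\ell,\tau+2)$ letters equal 1 and $\bar v_{\ell-1},\bar v_\ell\le q$. Its score is $\chi(\bar v_{\ell-1},\bar v_\ell)$.

A node is *auxiliary* if $v_1=2$. Its score is $\chi(\bar v_{\ell-\tau-2},\bar v_{\ell-\tau-1})-1$ if both arguments are at most $q$. All remaining scores are 0.

Let $\pi$ be the last letter on main nodes and 0 elsewhere. At most $(\tau+2)+4$ positions are used on each level.

*Targets.* Let $T$ consist of the words in $[q]^h$ whose first $\min(h,\tau+2)$ letters equal 1.

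*Runs.* Fix $y\in T$, and put $y_i=1$ for $i\notin[h]$. Define $z_1=2$ and $z_i=y_{i+\tau+1}$ for $i\ge2$. Then $\bar z_i=y_{i+\tau+1}$ for every integer $i$. Order the auxiliary nodes of each level lexicographically by $((v_i-z_i)\bmod B)_i$.

Let $S^y_\ell$ contain the main nodes $y_{\le\ell-1}j$ with $j\le y_\ell$, and the first
$$k_\ell=\min(K-y_\ell,\ B^{\ell-1})$$
auxiliary nodes. Fill any remaining places with arbitrary candidates.

Such fillers occur only when $\ell\le\tau$. In that case the unique main node and all auxiliary nodes of the level are already kept. So the fillers, the pruned candidates and all their descendants have score 0.

We check that the chosen auxiliary nodes are candidates. This is clear for $\ell=1$. The children of the first $k_{\ell-1}$ auxiliary nodes are the first $Bk_{\ell-1}$ of the next level, so it suffices to show that $B(K-q)\ge K-1$. If $q=K-1$, this says $B\ge K-1$. If $q=B$, it says $(B-1)(K-B-1)\ge0$. Both hold by the definition of $q$.

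Since $k_{\ell-1}\le B^\tau$, every auxiliary candidate at level $\ell$ agrees with $z$ in all positions up to $\ell-1-\tau$. All auxiliary candidates therefore score $\chi(y_{\ell-1},y_\ell)-1$. By the monotonicity of $\chi$, the candidates above this value are exactly the kept main nodes. This gives (P1) and (P2). Property (P3) follows from the definition of $\pi$. ∎

## B Proof of Results

### B.1 Proof of Proposition 4.1

Let $e_0,\dots,e_m$ be orthonormal. Take $x_i=(e_0+e_i)/\sqrt2$ and $y_i=111$. Given signs $\epsilon_1,\dots,\epsilon_m$, set, for $j\in[3]$,
$$w_1=w_{3j}=w_{111}=e_0,\qquad w_2=m^{-1/2}\sum_i\epsilon_ie_i,\qquad w_{12}=w_{13}=w_{2j}=-e_0 .$$
All other weights are 0.

If $\epsilon_i=1$, the first beam is $\{1,2\}$. The gaps on the three levels, multiplied by $\sqrt2$, are $1-m^{-1/2}$, $1$ and $1$. If $\epsilon_i=-1$, the first beam is $\{1,3\}$, and they are $1$, $-1$ and $1$.

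Thus $\epsilon_ig_f(x_i,y_i)\ge(1-m^{-1/2})/\sqrt2$ for every $i$, whether or not a leaf is counted among its own ancestors. ∎

### B.2 Proof of Proposition 4.2

Let $y\in R_\gamma(s')$. We may assume $a'>a$. Call an invocation on a set $G$ at level $\ell-1$ *valid* if $y_{\le\ell-1}\in G\subseteq S_{\ell-1}(s')$, with $G=S_{\ell-1}(s')$ in the case of Full. The initial invocation is valid. We show that a valid invocation returns $y_{\le a'}$ if $h=1$, and makes another valid invocation if $h\ge2$.

Write $y_{\le\ell}=c_j$. For $i\le j$ we have $s'(c_i)\ge s'(c_j)-2\gamma/5$. The margin of $y$ then implies that $c_i$ is not pruned under $s'$. Hence $j\le K$, and if $j=K$ then $S_\ell(s')=\{c_1,\dots,c_K\}$. This settles the case $h=1$ and the procedure Part.

For Full, let $G'=\{c_i:s(c_i)>s(c_{K+1})+\gamma/2\}$. We claim that
$$y_{\le\ell}\in G'\subseteq S_\ell(s').\tag{2}$$
This is trivial if there are at most $K$ candidates. Otherwise, each member of $G'$ beats every $c_i$ with $i>K$ under $s'$, so it is kept. Also, some $u\in\{c_1,\dots,c_{K+1}\}$ is pruned under $s'$. Therefore
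$$s(y_{\le\ell})\ge s(u)+\gamma-2\gamma/5>s(c_{K+1})+\gamma/2,$$
which proves (2).

For the size, we show by induction that $|\mathrm{Part}(G,h)|\le K\Phi_h$ and $|\mathrm{Full}(G,h)|\le K\Phi_{h-1}$. Both hold for $h=1$. For $h\ge2$, the bound for Full follows from the bound for Part at $h-1$. The bound for Part follows from $(K-1)K\Phi_{h-1}+K\Phi_{h-2}=K\Phi_h$.

Finally, $\Phi_{h-1}\le\lambda^h$, and $S_a(s)$ has at most $KB^h$ descendants $h$ levels below it. ∎

### B.3 Proof of Theorem 4.3

Let $A(s)=\bigcup_{s'\sim s}R_\gamma(s')$. By Proposition 4.2,
$$s\sim\tilde s\quad\Longrightarrow\quad R_\gamma(s)\subseteq A(\tilde s)\subseteq\mathrm{Hedge}_{a,a'}(s).\tag{3}$$
Let $\alpha$ be the square-root term in the theorem, and draw a second independent sample of size $m$.

Suppose some $f$ violates the bound on the first sample. By Hoeffding's inequality, with probability at least $1-e^{-m\alpha^2/2}\ge1/2$, its hedged error on the second sample is at least its true hedged error minus $\alpha/2$.

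Choose a partition of $\mathcal F$, and a representative of each cell, as a function of the multiset of $2m$ users. Let $\tilde f$ represent the cell of $f$. By (3), the frequency of $y\notin A(\tilde f(x))$ on the second sample then exceeds its frequency on the first by more than $\alpha/2$.

Now swap the $i$-th examples of the two samples independently with probability $1/2$. This preserves their distribution and the representatives. For a fixed representative, the difference of frequencies is an average of $m$ independent centered variables in $[-1,1]$. It exceeds $\alpha/2$ with probability at most $e^{-m\alpha^2/8}$. The probability of a violation is therefore at most $2\,\mathcal N_{a,a'}(2m)e^{-m\alpha^2/8}=\delta$.

For (1), suppose first that $a>0$. The level-$a$ beams of $2m$ users are determined by the signs of the forms $\langle w_u-w_v,x_i\rangle$, with $u,v$ on levels at most $a$. There are at most $8mN^2$ such forms, in at most $2B^ad$ variables. Lemma C.3 gives at most $(16mN^2+1)^{2B^ad}$ cells.

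If $a'>a$, refine the partition by applying Lemma C.2, with radius $\gamma/20$, to each of the at most $2B^{a'}$ nodes on levels $a+1,\dots,a'$. Each node multiplies the number of cells by at most $(4m+1)^{400/\gamma^2}$. ∎

### B.4 Proof of Theorem 4.4

Put $d'=\min(d,\gamma^{-2})$. The notation $\lesssim$ hides factors that depend only on $B$ and $K$.

**Upper bound.** Let $D=C_1\ln(mN)$ for a large absolute constant $C_1$. Let $a$ be the largest integer in $[H]$ with $B^adD\le m$, or 0 if there is none. Define $a'$ in the same way with $d'$ in place of $d$. Then $a\le a'$, with equality if $d'=d$. Also
$$B^a\ge n_1/(BD),\qquad B^{a'}\ge n_2/(BD).$$

The learner chooses any $f$ with zero empirical margin loss and returns $\mathrm{Hedge}_{a,a'}(f(x))$. If $a'=0$, this is the whole catalogue. Otherwise $m\ge C_1$, and (1) gives $\ln\mathcal N_{a,a'}(2m)\le2C_0m/C_1$. For large $C_1$, Theorem 4.3 with $\delta=1/8$ bounds the expected error by $1/8+1/4$.

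By Proposition 4.2, the list has size at most
$$K\,(N/B^a)^\theta(N/B^{a'})^{1-\theta}\le KBD\,\Psi(\theta).$$

**Lower bound.** We divide the tree into three bands. The top band is determined by the user. The middle band hides information in ties. The bottom band hides it in scores that are separated by a margin.

**Lemma B.1.** *Let $a+b+c=H$ with $a,b,c\ge0$, and let $1\le r\le n$ be integers. Suppose there is a $W$-local pattern of depth $b$ with target set $T$, where $W\ge1$. There is $C_2=C_2(B,K,W)$ such that, if $d\ge C_2H+2n$ and $\gamma^{-2}\ge C_2H(H+r)$, then for $\mathcal F_{\rm lin}$,*
$$\mathrm{Rec}_m(L)\le\frac{L}{|T|B^c}+\frac{m}{B^an}+\mathbb I[c>0]\,\frac{m}{B^{a+b}r}.$$

*Proof.* Identify the alphabet with $\mathbb Z_B$. Draw the following objects independently and uniformly:

- for each $i\in[n]$, a shift $\kappa_i\in\mathbb Z_B^b$ and an index $j_i\in[r]$;
- for each $(u,i)\in\mathbb Z_B^a\times[n]$, a target $\xi_{u,i}\in T$;
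- for each node $v$ at level $a+b$ and each $j\in[r]$, a word $\zeta_{v,j}\in\mathbb Z_B^c$.

Given these objects, a user is a uniform pair $(u,i)$. Its item is the concatenation
$$y=(v,\ \zeta_{v,j_i}),\qquad\text{where } v=(u,\ \xi_{u,i}+\kappa_i).$$

*Scores.* Split a node $v$ at level $\ell$ into consecutive parts $v',v'',v'''$, lying in the three bands. Let $M=2K^2+2$. For the user $(u,i)$, the score of $v$ is $M$ times the number of positions at which $v'$ agrees with $u$, plus
$$\begin{cases}0,&\ell\le a,\\ (\sigma+n^{-1/2}\beta_{\xi_{v',i}})(v''-\kappa_i),&a<\ell\le a+b,\\ 2\pi(v''-\kappa_i)+\mathbb I\big[v'''\text{ is a prefix of }\zeta_{(v',v''),j_i}\big],&\ell>a+b.\end{cases}$$
Here $\kappa_i$ is truncated to the length of $v''$. The added term lies in $[0,M-1]$.

*Margin.* In the top band, the prefix of $u$ leads all other nodes by at least $M$. Below that band, descendants of $u$ lead all other nodes of their level by at least 1.

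In the middle band, the part of the beam below $u$ is therefore the run of $\xi_{u,i}$, shifted by $\kappa_i$. By (P2), the ancestor of $y$ has margin at least 1 there. In the bottom band, (P3) and the indicator term make the ancestor of $y$ lead every other candidate by at least 1. So $y$ survives with margin 1.

*Linear realization.* Represent the user by concatenating one-hot encodings of:

- each of the $a$ letters of $u$;
- for each middle level, and once more for $\pi$, the tuple of at most $W$ letters of $\kappa_i$ in the relevant positions;
- the index $j_i$;
- the index $i$.

This vector has dimension at most $(H+1)B^W+2n$ and squared norm at most $H+3$. For fixed $v$, every term of the score is a function of a single block, and hence is linear in that block. In particular, the term with $\beta$ is a function of $i$ bounded by $n^{-1/2}$. The resulting weight vector satisfies
$$\|w_v\|^2\le M^2a+M^2B^W+r+1 .$$
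After scaling users and weights into the unit ball by common factors, the margin is at least $(C_2H(H+r))^{-1/2}\ge\gamma$. Every distribution in the family is thus $\gamma$-separable.

*Average recall.* Call $(y_{\le a+b},j_i)$ the *address* of an example. Let $E$ be the event that the test user differs from all training users and, if $c>0$, that its address differs from all training addresses.

A given training user equals the test user $(u,i)$ with probability $1/(B^an)$. A different user with the same address must have the form $(u,i')$ with $i'\ne i$. In that case $(\kappa_i,j_i)$ is uniform and independent of $\xi_{u,i}$ and of the address of $(u,i')$. This kind of coincidence therefore has probability at most $1/(B^{a+b}r)$. So $\Pr[E^c]$ is bounded by the last two terms of the lemma.

Now condition on all shifts and indices, the training sample, the test user and the learner's randomness. This fixes the returned list. If the test user is new, then $\xi_{u,i}$ and the words $\zeta$ at unused addresses are still independent and uniform. Hence, for each fixed leaf, the conditional probability that $E$ holds and $y$ equals that leaf is at most $1/(|T|B^c)$.

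Summing over the list bounds the average recall over the family, and therefore the worst-case recall. ∎

To finish the proof of Theorem 4.4, let $\theta_0$ be the exponent in the claimed lower bound. Use Lemma A.1 if $B\ge2K-1$, and Lemma A.2 otherwise. In either case $W\lesssim1$, and $|T|\gtrsim B^{\theta_0b}$ at every depth $b$. Set
$$n=\lfloor d/4\rfloor,\qquad r=\min\Big(n,\ \Big\lfloor\frac{1}{2C_2H\gamma^2}\Big\rfloor\Big).$$
For large $C$, the conditions of Lemma B.1 hold and $r\gtrsim d'/H$.

Let $a$ be the least integer in $\{0,\dots,H\}$ with $B^an\ge8m$, or $H$ if there is none. Define $a'$ in the same way with $r$ in place of $n$. Then
$$a\le a',\qquad B^a\lesssim n_1,\qquad B^{a'}\lesssim Hn_2 .$$
If $a=H$, then $\Psi(\theta_0)\le N/n_1\lesssim1$ and there is nothing to prove.

Otherwise, apply Lemma B.1 with $b=a'-a$ and $c=H-a'$. Its last two terms sum to at most $1/4$. Therefore
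$$L^*(m)\ge\tfrac14|T|B^c\gtrsim (N/B^a)^{\theta_0}(N/B^{a'})^{1-\theta_0}\gtrsim\Psi(\theta_0)/H.\qquad∎$$

### B.5 Proof of Theorem 4.5

**Attainability.** By Lemma C.1, applied to each node, $\ln\mathcal N_{0,H}(2m)=O(\ln^2m)$ for fixed $\mathcal G$, $\gamma$ and tree. Choose any $f$ with zero empirical margin loss. By Theorem 4.3, the list $\mathrm{Hedge}_{0,H}(f(x))$ has recall $1-o(1)$, uniformly over separable distributions. Its size is at most $\Lambda_H$.

If the list has more than $L$ items, return a uniformly random subset of size $L$. This gives recall at least $(1-o(1))\min\{1,L/\Lambda_H\}$.

**Impossibility.** Suppose that $\sigma$, $T$ and runs of depth $H$ satisfy (P1) and (P2). We show that
$$\mathrm{Rec}_m(L)\le L/|T|.\tag{4}$$
Fix $n$. Since the pseudo-dimension is infinite, there are users $x_1,\dots,x_n$ and thresholds $r_1,\dots,r_n$ such that every subset of $[n]$ equals $\{i:g(x_i)>r_i\}$ for some $g\in\mathcal G$.

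Draw items $y^1,\dots,y^n$ independently and uniformly from $T$. For each node $v$, choose $g_v\in\mathcal G$ with $g_v(x_i)>r_i$ exactly when $\beta_{y^i}(v)=1$. Put
$$f(x,v)=\frac{\sigma(v)+g_v(x)/4}{4K^2}.$$
Then $f\in\mathcal F$. In the numerator, the perturbation changes differences by at most $1/2$. At $x_i$ it breaks ties in favor of the run of $y^i$. So beam search follows that run, and $y^i$ has margin at least $1/(8K^2)$.

The uniform distribution on the pairs $(x_i,y^i)$ is thus $\gamma$-separable. The test user appears in the sample with probability at most $m/n$. Otherwise its item is uniform on $T$, given everything the learner sees. The average recall is at most $L/|T|+m/n$, and letting $n\to\infty$ proves (4).

For (b), use Lemma A.2 with $q=B$. Since $B^\tau<BK$, we have $|T|\ge N/(B^3K)$.

For (a), take the pattern of Lemma A.1 at depth $H-1$ and add one level. Give the first $K$ children of each node $u$ the score $1+\pi(u)$, and its other children the score 0. By (P3), in the run of $y$ the first $K$ children of $y$ strictly beat all other candidates. Declare all of them targets. Properties (P1) and (P2) hold, and there are $K\Phi_{H-1}=\Lambda_H$ targets. ∎

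### B.6 Proof of Theorem 4.6

Changing every logit by at most $\rho$ changes every score by at most $2H\rho$. Lemma C.2, rescaled, therefore gives $\ln\mathcal N_{0,H}(2m)=O(\ln m)$. Attainability follows as in B.5.

For impossibility, use the construction with $\Lambda_H$ targets from B.5. Call the root *live*, and call a child of a live node live if its $\sigma$ is positive. All kept nodes are live, and each node has at most $2K-1$ live children.

Let $\omega=8/B$, $Q=2K^2+1$ and $\eta\in[0,1]$. For a target $y$, give the root probability 1, and give a live node $v$ at level $\ell\ge1$ the probability
$$p_y(v)=\omega^\ell\,2^{(\sigma(v)+\eta\beta_y(v))/Q}.$$
Divide the remaining probability of each node equally among its non-live children.

Live children have conditional probabilities in $[4/B,16/B]$, with sum at most $1/2$. Non-live children then have conditional probabilities in $[1/(2B),2/B]$. So a non-live child of a live node, at level $\ell$, has probability at most $2\omega^{\ell-1}\cdot2/B=\omega^\ell/2$. For $\eta>0$, beam search on $\ln p_y$ consequently follows the run of $y$, with margin at least $(\ln2)/Q\ge1/(8K^2)$.

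Use the logits $\ln\big(B\,p_y(v\mid\text{parent})\big)$. They are continuous in $\eta$. At $\eta=0$ they equal numbers $z_v$ that do not depend on $y$ and satisfy $|z_v|\le\ln16$. Given $n$, choose $\eta>0$ so small that they equal $z_v+\delta_{v,y}$ with $|\delta_{v,y}|\le(2n)^{-1/2}$.

For independent uniform targets $y^1,\dots,y^n$, set
$$x_i=(e_0+e_i)/\sqrt2,\qquad w_v=\sqrt2\,\Big(z_ve_0+\sum_i\delta_{v,y^i}e_i\Big).$$
Then $\|w_v\|^2\le2\ln^216+1<25$, and the model at $x_i$ is $p_{y^i}$. The argument about unseen users in B.5 gives $\mathrm{Rec}_m(L)\le L/\Lambda_H$. ∎

### B.7 Proof of Theorem 4.7

For impossibility, take a pattern of depth $H$ from Lemma A.1 or Lemma A.2. Use the retriever constructed for (4) and the fixed ranker $f'(x,y)=\pi(y)/(2K)$. By (P3), the distributions are two-stage $\gamma$-separable. The proof of (4) gives $\mathrm{Acc}_m\le1/|T|$, even if the ranker is known.

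For attainability, append the ranker scores to the score vector, and include the ranker margin in the definition of $R_\gamma$. Require closeness of the ranker scores as well, both in Proposition 4.2 and in the relation $\sim$.

Modify only $\mathrm{Full}(G,1)$. It now returns the item with the highest ranker score in the set $G'$ of (2), or nothing if $G'$ is empty. For a valid invocation, (2) shows that $G'$ contains $y$ and lies in the true final beam. Ranker scores are accurate to within $\gamma/5$, so the returned item is $y$. The inclusion in Proposition 4.2 thus remains true, and the proof of Theorem 4.3 applies unchanged.

The base cases of the size bound become $|\mathrm{Full}(G,1)|\le1=\Phi_1$ and $|\mathrm{Part}(G,1)|\le K=\Phi_2$. The same induction gives $|\mathrm{Full}(G,h)|\le\Phi_h$ and $|\mathrm{Part}(G,h)|\le\Phi_{h+1}$.

As in B.5, we obtain a list of at most $\Phi_H$ items with recall $1-o(1)$. A uniformly random member of it is correct with probability at least $(1-o(1))/\Phi_H$. ∎

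## C Auxiliary Lemmas

**Lemma C.1** (Alon et al. [1]). *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with finite fat-shattering dimension at every positive scale, and let $\rho>0$. There is $C=C(\mathcal G,\rho)$ such that the restriction of $\mathcal G$ to any $n\ge2$ points has an $\ell_\infty$ cover of radius $\rho$ and size at most $\exp(C\ln^2n)$.*

**Lemma C.2** (cf. Zhang [20]). *Let $x_1,\dots,x_n$ lie in the unit ball of a Hilbert space. The set $\{(\langle w,x_i\rangle)_{i\le n}:\|w\|\le1\}$ has an $\ell_\infty$ cover of radius $\rho$ and size at most $(2n+1)^{1/\rho^2}$.*

*Proof.* Start from $w'=0$. While $|\langle w-w',x_i\rangle|>\rho$ for some $i$, add $\pm\rho x_i$ to $w'$, with the sign of that inner product. Each step decreases $\|w-w'\|^2$ by more than $\rho^2$. So there are at most $1/\rho^2$ steps, each with $2n$ choices. ∎

**Lemma C.3** (standard). *Any $n$ linear forms on $\mathbb R^D$ have at most $(2n+1)^D$ sign vectors in $\{-,0,+\}^n$.*

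*Proof.* This is clear if $n=0$ or $D=0$. A new nonzero form splits a convex cell into at most three cells, and only if the cell meets its kernel. By induction, the number of cells is at most $(2n-1)^D+2(2n-1)^{D-1}\le(2n+1)^D$. ∎
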